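# TANGENT CONES AND CONVEXITY IN WEAK ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Introduction and preliminaries.** Pseudoconvexity of a constraint set is the hypothesis under which Guignard's first order conditions become sufficient for optimality. Borwein and O'Brien [2] showed that a closed pseudoconvex set in a superreflexive space is convex, and asked what happens in other Banach spaces. Their method is to touch the set with a smooth ball. Borwein [1] connected the question with starshape, and Borwein and Strojwas [4] studied the related problem of recovering Clarke's tangent cone.

Later work produces the required normal functionals when the space has a Gâteaux smooth norm [3], has a Lipschitz Gâteaux smooth bump function [5], or is an Asplund space [7]. All these spaces are weak Asplund [8]. The arguments, however, use a smooth function with bounded level sets, in the last case after a reduction to separable subspaces. The weak Asplund property does not directly provide such a function, and it is not separably determined.

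We prove that *in every weak Asplund space, closed pseudoconvex sets are convex and proper lower semicontinuous functions are densely Dini–Hadamard subdifferentiable* (Theorem 2). It suffices, in fact, that every continuous convex function on the space be Gâteaux differentiable on some set of second category.

The main step is a topological characterization of the spaces satisfying this last condition: *they are exactly those whose dual ball is weakly Stegall* (Theorem 1). Sufficiency of the weakly Stegall property is known from the work of Moors and Somasundaram [10], [11]. Its necessity appears to be new, and is proved here without restrictions on density or additional set-theoretic axioms.

We finish with a Banach space containing a bounded, weakly closed, disconnected pseudoconvex set. The sets of this kind in [2] lie in an incomplete normed space and in a Fréchet space. We do not prove a converse to Theorem 2.

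## 1. Definitions.

Throughout, $X$ is a real Banach space with closed unit ball $B$. The dual ball $B^*$ carries the weak\* topology, and $\mathbb N=\{0,1,\dots\}$. For non-empty bounded $K\subset X^*$ put
$$\sigma(K,x)=\sup_{p\in K}p(x),\qquad \operatorname{osc}(x,K)=\sigma(K,x)+\sigma(K,-x).$$
Differentiability always means Gâteaux differentiability.

DEFINITION 1. Let $a\in A\subset X$. The *tangent cone* $T(A,a)$ consists of the limits of sequences $t_n(a_n-a)$ with $t_n\ge0$, $a_n\in A$ and $a_n\to a$. We write $P(A,a)$ for its closed convex hull. A closed set $A$ is *pseudoconvex* if $A-a\subset P(A,a)$ for all $a\in A$. We denote by $\operatorname{star}A$ the set of $y$ such that $[a,y]\subset A$ for all $a\in A$.

DEFINITION 2. If $f(x)$ is finite, the *Dini–Hadamard subdifferential* $\partial^-f(x)$ consists of the $p\in X^*$ such that
$$p(h)\le\liminf_{s\downarrow0,\ h'\to h}\frac{f(x+sh')-f(x)}s\qquad(h\in X).$$
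For the indicator function of $A$, this says that $p\le0$ on $P(A,x)$.

DEFINITION 3. The space $X$ is *weak Asplund* if each continuous convex function on an open convex set is differentiable on a residual subset of its domain. It is *almost weak Asplund* if the points of differentiability are always of second category in every non-empty open subset of the domain.

DEFINITION 4. An *usco* is an upper semicontinuous map with non-empty compact values. The ball $B^*$ is *weakly Stegall* if every minimal usco from a non-empty complete metric space into $B^*$ is single-valued at some point. This notion is due to Kalenda; see [10].

We use the following standard facts [8, Chapter 3]. A map into $B^*$ with non-empty values and closed graph is an usco, and every usco contains a minimal one. If $\Phi$ is minimal, $U$ and $W$ are open, and $\Phi(U)$ meets $W$, then $\Phi(V)\subset W$ for some non-empty open $V\subset U$.

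DEFINITION 5. A *scheme* is a family $(K_t)_{t\in S}$ of non-empty compact subsets of $B^*$, indexed by a non-empty partially ordered set, such that

- $K_s\subset K_t$ whenever $s>t$;
- every open set meeting $K_t$ contains $K_s$ for some $s>t$.

A *branch* is a sequence $b=(t_0<t_1<\cdots)$, and $K_b=\bigcap_nK_{t_n}$. The scheme is *thick* if no $K_b$ is a singleton.

We abbreviate $\sigma(K_t,\cdot)$ to $\sigma_t$. By compactness, $\sigma_{t_n}(x)$ decreases to $\sigma(K_b,x)$ along any branch.

DEFINITION 6. A family $Q=(q_i,y_i)_{i\in I}$ in $B^*\times B$ is *peaked* if $(q_i-q_k)(y_i)\ge1/4$ whenever $k\ne i$. Its *size* is $|I|$, and $|x|_Q=\sup_i|q_i(x)|$. A sequence $(Q_m)$ of such families is *null* if $|x|_{Q_m}\to0$ for every $x\in X$.

Peaked families are a form of the polyhedra and almost biorthogonal systems studied in [9].

## 2. Convex functions and the dual ball.

In Propositions 1–3 we work under the following supposition, which will prove to be impossible.

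(H) *Every continuous convex function on $X$ is differentiable on a set of second category, and $B^*$ carries a thick scheme.*

Fix a thick scheme $(K_t)_{t\in S}$ for which the infinite cardinal $\kappa=|S|$ is as small as possible. We shall construct a support function whose supremum, for a generic vector, is attained throughout a translate of some $K_b$.

For each $t$, choose a point $x$ at which $\sigma_t$ is differentiable. Then $x$ attains its maximum on $K_t$ at a single point $p_t$. Choose $t^j>t$ with $K_{t^j}\subset\{p:p(x)>\sigma_t(x)-2^{-j}\}$. By compactness,
$$\text{every neighbourhood of }p_t\text{ contains }K_{t^j}\text{ for all large }j.\tag{1}$$

PROPOSITION 1. *Assume* (H). *Then $X$ is not Asplund. There are a scheme $(D_u)$, indexed by the finite sequences of natural numbers ordered by extension, and vectors $v_u\in B$ such that*
$$(d-d')(v_u)\ge1/4$$
*whenever $u,u'$ are incomparable, $d\in D_u$ and $d'\in D_{u'}$.*

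**Proof.** In the dual of an Asplund space, every non-empty weak\* compact set has non-empty relatively open subsets of arbitrarily small norm diameter [12]. This would give a branch along which the diameters tend to zero. Thus $X$ is not Asplund, and it has a separable closed subspace $Y$ with non-separable dual [12].

Stegall's theorem [14] now provides a weak\* copy $\Delta\subset B_{Y^*}$ of $\{0,1\}^{\mathbb N}$ with the following property. For each cylinder $C\subset\Delta$ determined by a finite binary word, some $x_C\in Y$ with $\|x_C\|\le2$ satisfies $|\xi(x_C)-1_C(\xi)|\le1/4$ for all $\xi\in\Delta$.

Take a minimal usco $\Psi$ contained in $\xi\mapsto\{p\in B^*:p|_Y=\xi\}$. For $u=(m_0,\dots,m_n)$, let $C_u$ be the cylinder of the word $0^{m_0}1\cdots0^{m_n}1$. Incomparable sequences give disjoint cylinders, and every non-empty open subset of $C_u$ contains some $C_{u'}$ with $u'>u$. Hence $D_u=\Psi(C_u)$ and $v_u=x_{C_u}/2$ are as required. ∎

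The minimality of $\kappa$ is used only in the next result.

PROPOSITION 2. *Assume* (H). *For each infinite regular cardinal $\lambda\le\kappa$ there is a null sequence $(Q^\lambda_m)$ of peaked families of size $\lambda$.*

**Proof.** First let $\lambda=\omega$. Since $X$ is infinite dimensional, the Josefson–Nissenzweig theorem [6, Chapter XII] gives a weak\* null sequence of unit vectors in $X^*$. Their distances from any finite dimensional subspace have lower limit at least $1/2$, by weak\* lower semicontinuity of the norm. We may therefore choose inductively a subsequence $(q_j)$ and vectors $y_j\in B$ such that
$$q_j(y_j)>1/3,\qquad q_i(y_j)=0,\qquad |q_j(y_i)|\le1/12\qquad(i<j).$$
The tails of $(q_j,y_j)$ form the required sequence.

Now let $\lambda$ be uncountable. For $n\in\mathbb N$, let $E_n$ be the set of $t$ for which no peaked family of size $\lambda$ has all its functionals in $2^{n-1}(K_t-K_t)$. Each $E_n$ is upward closed. If some $E_n$ contains no element above some $t$, then the families belonging to the nodes $t^j$ form a null sequence by (1). So suppose that every $E_n$ is cofinal. We derive a contradiction.

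Choose $e_n(t)\in E_n$ above $t$. For $y\in X$ choose $t[y,n]>t$ so that $p(y)>\sigma_t(y)-2^{-n}$ on $K_{t[y,n]}$. Fix $t_*\in S$. We define $y_\alpha\in B$ recursively for $\alpha<\lambda$.

Let $S_\alpha$ be the smallest set containing $t_*$ and closed under all the maps
$$t\mapsto t^j,\qquad t\mapsto e_n(t),\qquad t\mapsto t[\pm y_\beta,n]\quad(\beta<\alpha).$$
Then $|S_\alpha|<\lambda$. For $t\in S_\alpha$, let $K^\alpha_t\subset K_t$ be the closure of $\{p_s:s\in S_\alpha,\ s\ge t\}$. If $\beta<\alpha$, then $y_\beta$ has the same maximum and minimum on $K_t^\alpha$ as on $K_t$. Passing to the limit, for every branch $b$ in $S_\alpha$ we obtain
$$\sigma(K_b^\alpha,\pm y_\beta)=\sigma(K_b,\pm y_\beta)\qquad(\beta<\alpha).\tag{2}$$

Consider the pairs $(t,n)$ with $t\in S_\alpha\cap E_0\cap\dots\cap E_n$, ordered by strict increase in both coordinates, and attach $K_t^\alpha$ to $(t,n)$. This is a scheme. Indeed, an open set meeting $K^\alpha_t$ contains some $p_s$ with $t\le s\in S_\alpha$, hence some $K_{s^j}$, and we may pass to $(e_{n+1}(s^j),n+1)$.

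This scheme has fewer than $\kappa$ nodes, so it is not thick. Thus some branch $b_\alpha$ in $S_\alpha$ meets every $E_n$ and has $K^\alpha_{b_\alpha}$ a singleton. On the other hand, $K_{b_\alpha}$ has norm diameter in $(2^{-n},2^{1-n}]$ for some $n=n_\alpha\in\mathbb N$. Choose $y_\alpha\in B$, and then a node $s_\alpha\in E_n$ on $b_\alpha$, with
$$\operatorname{osc}(y_\alpha,K_{b_\alpha})>2^{-n},\qquad \operatorname{osc}(y_\alpha,K^\alpha_{s_\alpha})\le2^{-n-1}.\tag{3}$$
This completes the recursion.

For limit $\alpha$ we have $S_\alpha=\bigcup_{\beta<\alpha}S_\beta$. By the pressing down lemma and the regularity of $\lambda$, there is a set $J\subset\lambda$ of size $\lambda$ on which $(s_\alpha,n_\alpha)$ has a constant value $(t,n)$. By (2), the maximum and minimum of $y_\alpha$ on $K_{b_\alpha}$ are attained at points $p_\alpha^+,p_\alpha^-\in K^{\alpha+1}_{b_\alpha}$. For $\alpha\in J$ put
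$$q_\alpha=2^{n-1}(p^+_\alpha-p^-_\alpha)\in B^*\cap2^{n-1}(K_t-K_t).$$
Then $q_\alpha(y_\alpha)>1/2$.

Let $\beta<\alpha$ in $J$. Since $p^\pm_\beta\in K_t^\alpha$, (3) gives $|q_\beta(y_\alpha)|\le1/4$. Since $K^\alpha_{b_\alpha}$ is a singleton, (2) shows that $y_\beta$ is constant on $K_{b_\alpha}$, so $q_\alpha(y_\beta)=0$. Thus $(q_\alpha,y_\alpha)_{\alpha\in J}$ is peaked, contrary to $t\in E_n$. ∎

We next attach functionals to a cofinal collection of nodes, so that a node can be singled out by a perturbation of the vector. Three peaked families are superposed in order to accommodate singular $\kappa$.

PROPOSITION 3. *Assume* (H). *For each $R\ge1$ there are $\delta\in(0,1]$ and seminorms $\pi_m$ on $X$, tending pointwise to zero, with the following property. Given $m\in\mathbb N$, $t'\in S$ and $\eta>0$, there are $t\ge t'$ and a family $(t_i,q_i,y_i)_{i\in I}$ in $S\times B^*\times B$, with $t_i>t$, such that:*

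(i) *$(q_i-q_k)(y_i)\ge\delta$ whenever $k\ne i$;*

(ii) *$p(y_i)>\sigma_t(y_i)-\eta$ for all $p\in K_{t_i}$;*

(iii) *if $w\ge t$, $\|x\|\le R$ and $\pi_m(x)\le1$, then some $i\in I$ satisfies $t_i>w$ and $(q_i-q_k)(x+y_i)\ge\delta$ for all $k\ne i$.*

**Proof.** Write $S$ as a non-decreasing union $\bigcup_{\zeta<\mu}S^\zeta$ with $|S^\zeta|\le\lambda_\zeta$, where $\mu$ and the $\lambda_\zeta$ are infinite regular cardinals not exceeding $\kappa$. (For regular $\kappa$, take $\mu=\omega$ and $S^\zeta=S$.)

Put $a=1/20$. Choose $\theta\in(0,1/2)$ so small that the three numbers
$$\tfrac14-2(a+a^2)-4\theta-16R\theta,\qquad \theta\left(\tfrac a4-2a^2-6\theta-8R\theta\right),\qquad \theta^2\left(\tfrac{a^2}4-6\theta\right)\tag{4}$$
are positive. Let $4\delta$ be their minimum, and define
$$\pi_m(x)=\theta^{-1}\sup_{l\ge m}\max\{|x|_{Q_l^\mu},|x|_{Q_l^\omega}\}.$$

Given $m$, use Proposition 2 to choose peaked families as follows.

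- $Q=(q^1_\zeta,y^1_\zeta)_{\zeta<\mu}$ is $Q^\mu_m$.
- $Q(\zeta)=(q^2_{\zeta j},y^2_{\zeta j})_{j<\omega}$ is some $Q^\omega_l$ with $l\ge m$ and $|y^1_\zeta|_{Q(\zeta)}\le\theta$.
- $Q(\zeta,j)=(q^3_{\zeta j\alpha},y^3_{\zeta j\alpha})_{\alpha<\lambda_\zeta}$ is some $Q_l^{\lambda_\zeta}$ with $l\ge j$ and $|y^1_\zeta+ay^2_{\zeta j}|_{Q(\zeta,j)}\le\theta$.

For $i=(\zeta,j,\alpha)$ put
$$q_i=\tfrac12(q^1_\zeta+\theta q^2_{\zeta j}+\theta^2q^3_{\zeta j\alpha}),\qquad y_i=\tfrac12(y^1_\zeta+ay^2_{\zeta j}+a^2y^3_{\zeta j\alpha}).$$
Suppose that
$$\|x\|\le R,\qquad \max\{|x|_Q,|x|_{Q(\zeta)},|x|_{Q(\zeta,j)}\}\le\theta.\tag{5}$$
Expand $4(q_i-q_k)(x+y_i)$, using $\|2(x+y_i)\|\le4R$. The result is at least the first, second or third number in (4), according as $k$ first differs from $i$ in the first, second or third coordinate. So (5) implies
$$(q_i-q_k)(x+y_i)\ge\delta\qquad(k\ne i).$$
Taking $x=0$ gives (i).

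Fix ultrafilters on $\mu$, $\omega$ and each $\lambda_\zeta$, all of whose members have full cardinality. Let $\mathcal U$ be the iterated ultrafilter on triples, corresponding to "for almost all $\zeta$, for almost all $j$, for almost all $\alpha$". Put $\varphi(w)=\lim_{\mathcal U}\sigma_w(y_i)$, and choose $t\ge t'$ with $\varphi(t)<\inf_{w\ge t'}\varphi(w)+\eta$. Then
$$J_w=\{i:\sigma_w(y_i)>\sigma_t(y_i)-\eta\}\in\mathcal U\qquad(w\ge t).$$

For each $(\zeta,j)$, consider those $w\in S^\zeta$ with $w\ge t$ for which the section $\{\alpha:(\zeta,j,\alpha)\in J_w\}$ has size $\lambda_\zeta$. There are at most $\lambda_\zeta$ such $w$, so their sections have distinct representatives. For the triple $i$ representing $w$, choose $t_i>w$ satisfying (ii). Let $I$ be the set of all triples so obtained.

Finally, let $w$ and $x$ be as in (iii). Since $J_w\in\mathcal U$, there is a $\zeta$ with $w\in S^\zeta$ for which $w$ is represented at $(\zeta,j)$ for infinitely many $j$. For large $j$ we have $|x|_{Q(\zeta,j)}\le\theta$. Then (5) holds, and the corresponding triple satisfies (iii). ∎

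We can now characterize the spaces in question.

THEOREM 1. *For a Banach space $X$ the following are equivalent.*

(a) *Every continuous convex function on $X$ is differentiable on a set of second category.*

(b) *The dual ball $B^*$ is weakly Stegall.*

(c) *$X$ is almost weak Asplund.*

*In particular, every weak Asplund space has a weakly Stegall dual ball.*

**Proof.** Clearly (c) implies (a). We recall why (b) implies (c). Let $F$ be convex and, after scaling, 1-Lipschitz on an open ball, and let $Z$ be a dense $G_\delta$ subset of that ball. A minimal usco contained in $\partial F|_Z$ takes a singleton value $\{p\}$ at some $x\in Z$. So there are $q_y\in\partial F(y)$ converging weak\* to $p$ as $y\to x$ in $Z$. Apply $F(y)-F(x)\le q_y(y-x)$ to points $y=x+sh+o(s)$ of $Z$. This gives $F'(x;h)\le p(h)$ for all $h$, so $F$ is differentiable at $x$.

Now assume (a), and suppose that $\Phi$ is a nowhere single-valued minimal usco from a non-empty complete metric space into $B^*$. Consider the pairs $(U,n)$ with $U$ non-empty, open and of diameter at most $2^{-n}$. Put $(U,n)<(V,m)$ if $\overline V\subset U$ and $n<m$. The closures of the sets $\Phi(U)$ form a scheme, which is thick by completeness. Thus (H) holds and Propositions 1–3 apply.

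*The function.* Put $\rho_0=1$. Given $\rho_n$, let $R_n=(n+1)/\rho_n$, and let $\delta_n$ and $(\pi_{n,m})_m$ be supplied by Proposition 3 for $R_n$. Set
$$\varepsilon_n=\frac1{10R_n},\qquad\gamma_n=\varepsilon_n\delta_n,\qquad\rho_{n+1}=\frac{\rho_n\gamma_n}{100}.$$
These choices give
$$\sum_{l\ge n}\varepsilon_l\le2\varepsilon_n<1,\qquad\sum_{l>n}\varepsilon_l\le\frac{\gamma_n}{500R_n}.\tag{6}$$

We recursively define *words of rank $n$*,
$$s=(m_0,i_0,\dots,m_{n-1},i_{n-1},m_n),$$
together with a node $t(s)$ and a family $(t_i,q_i,y_i)_{i\in I(s)}$. The $m_k$ are arbitrary natural numbers, and $i_k$ belongs to the index set of the initial word of rank $k$. Index sets of different words are taken disjoint.

Given $s$, put $u=(m_0,\dots,m_n)$ and choose $m(s)\ge m_n$ so large that
$$\pi_{n,m(s)}(v_u)+\sum_{k<n}\pi_{n,m(s)}(y_{i_k})\le\frac1{2R_n}.\tag{7}$$
Obtain $t(s)$ and its family from Proposition 3, with $R=R_n$, $m=m(s)$, $\eta=\gamma_n/10$ and $t'=t_{i_{n-1}}$. For $n=0$, take any $t'$.

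An infinite word $\beta=(m_0,i_0,m_1,i_1,\dots)$ determines
$$K_\beta=\bigcap_nK_{t_{i_n}},\qquad D_\beta=\bigcap_nD_{(m_0,\dots,m_n)},\qquad L_\beta=20D_\beta+K_\beta+\sum_n\varepsilon_nq_{i_n}.$$
Each $K_\beta$ has at least two points, and $L_\beta\subset22B^*$. For a set $\mathcal B$ of infinite words let $F_{\mathcal B}=\sup_{\beta\in\mathcal B}\sigma(L_\beta,\cdot)$. Let $F$ be the supremum over all infinite words. It is continuous and sublinear.

Say that $\mathcal B$ *wins at* $z$ if $F_{\mathcal B}(z)>F_{\mathcal B^c}(z)$. Write $[s,i]$ for the set of infinite words beginning with $(s,i)$. For $N\ge1$, let $G_N$ be the set of $z$ with $\|z\|<1$ for which there are a word $s$ of rank at least $N$ and an $i\in I(s)$ such that
$$[s,i]\text{ wins at }z,\qquad\operatorname{osc}(z,K_{t_i})<1/N.$$
The set $G_N$ is open. We show in three steps that it is dense in the open unit ball. Let $r>0$ and $\|x\|+2r<1$. We shall find $z\in G_N$ within $2r$ of $x$.

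*Step 1: choice of $m_0,\dots,m_n$.* Let $\mathcal B_u$ be the set of infinite words whose sequence $(m_k)$ extends $u$. We claim that, for some $u'$,
$$F_{\mathcal B_u}(x)>F(x)-r/2\qquad\text{for every }u\ge u'.\tag{8}$$

Choose $\beta$ and $\ell=20d+p+\sum\varepsilon_lq_{i_l}\in L_\beta$ with $\ell(x)>F(x)-r/8$. Let $s'$ be an initial word of $\beta$ whose rank $k$ satisfies $4\varepsilon_k<r/8$. Since $(D_u)$ is a scheme, some $u'$ extending $(m_0,\dots,m_k)$ satisfies $20d'(x)>20d(x)-r/8$ for all $d'\in D_{u'}$. Similarly, some $w>t(s')$ satisfies $p'(x)>p(x)-r/8$ for all $p'\in K_w$.

Proposition 3(iii), applied to the zero vector, gives $i\in I(s')$ with $t_i>w$. For each $u\ge u'$ the set $[s',i]\cap\mathcal B_u$ is non-empty, and all the functionals belonging to its words exceed $\ell(x)-3r/8$ at $x$. This proves (8).

Put $c_k=r\rho_k/200$. Choose $n\ge N$, at least the length of $u'$, with $n+1\ge200/r$. Then $c_n\ge1/R_n$. Extend $u'$ to $u=(m_0,\dots,m_n)$, taking $m_n$ so large that
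$$\pi_{n,m}(x)\le\frac1{2R_n}\qquad(m\ge m_n).\tag{9}$$
We shall choose indices $i_0,\dots,i_n$ and put
$$x_0=x+rv_u,\qquad x_{k+1}=x_k+c_ky_{i_k},\qquad z=x_{n+1}.$$
Whatever the choices, $\|z-x_k\|\le2c_k$, and all these points lie within $2r$ of $x$.

If $\ell\in L_\beta$ and $\ell'\in L_{\beta'}$, where $\beta\in\mathcal B_u$ and $\beta'\notin\mathcal B_u$, then Proposition 1 gives $(\ell-\ell')(v_u)\ge5-2-2=1$. By (8),
$$F_{\mathcal B_u}(x_0)\ge F_{\mathcal B_u^c}(x_0)+r/2.$$
Both functions are 22-Lipschitz and $88c_0<r/2$. Hence $\mathcal B_u$ wins at $z$.

*Step 2: choice of $i_0,\dots,i_{n-1}$.* Let $\mathcal S$ be the set of words of rank $n$ with integer entries $u$. For $s\in\mathcal S$, with indices $i_k$, define the 2-Lipschitz function
$$h_s=\sigma_{t(s)}+\sum_{k<n}\varepsilon_kq_{i_k}.$$
Suppose $s'\in\mathcal S$ first differs from $s$ at the index $i_k$. By Proposition 3(ii), $(p-p')(y_{i_k})\ge-\gamma_k/10$ for $p\in K_{t(s)}$ and $p'\in K_{t(s')}$. By Proposition 3(i) and (6), the linear part of $h_s$ exceeds that of $h_{s'}$ at $y_{i_k}$ by at least $\gamma_k-\gamma_k/250$. Therefore
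$$(h_s-h_{s'})(v+c_ky_{i_k})\ge(h_s-h_{s'})(v)+c_k\gamma_k/2\qquad(v\in X).\tag{10}$$

Suppose $i_0,\dots,i_{k-1}$ have been chosen, and let $H_k$ be the supremum of $h_s$ over the words in $\mathcal S$ having these indices. If $k<n$, choose such a word whose value at $x_k$ exceeds $H_k(x_k)-c_k\gamma_k/4$, and let $i_k$ be its next index. Let $H'_k$ be the supremum over the words having the indices $i_0,\dots,i_{k-1}$ but not $i_k$. By (10),
$$H_{k+1}(x_{k+1})\ge H'_k(x_{k+1})+25c_{k+1}.$$
Passing from $x_{k+1}$ to $z$ loses at most $8c_{k+1}$. Thus $H_k(z)=H_{k+1}(z)\ge H'_k(z)+c_n$.

From now on $s$ denotes the word in $\mathcal S$ with the chosen indices. We have shown that
$$h_s(z)\ge h_{s'}(z)+c_n\qquad(s'\in\mathcal S,\ s'\ne s).\tag{11}$$

*Step 3: choice of $i_n$.* We have $\|x_n/c_n\|\le R_n$, and (7) and (9) give $\pi_{n,m(s)}(x_n/c_n)\le1$. Choose $w>t(s)$ such that $p(x_n)>\sigma_{t(s)}(x_n)-c_n\gamma_n/10$ on $K_w$. Apply Proposition 3(iii) to $w$ and $x_n/c_n$, and let $i=i_n$ be the resulting index. Together with Proposition 3(ii), this gives
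$$\varepsilon_n(q_i-q_k)(z)\ge c_n\gamma_n\qquad(k\in I(s),\ k\ne i),\tag{12}$$
$$p(z)\ge\sigma_{t(s)}(z)-c_n\gamma_n/5\qquad(p\in K_{t_i}).\tag{13}$$
In particular, $\operatorname{osc}(z,K_{t_i})\le c_n\gamma_n/5<1/N$.

Put
$$M=20\sigma(D_u,z)+h_s(z)+\varepsilon_nq_i(z),\qquad e=\sum_{l>n}\varepsilon_l\le c_n\gamma_n/500.$$
The entries $m_{n+1},m_{n+2},\dots$ are unrestricted and $(D_u)$ is a scheme, so (13) gives
$$F_{[s,i]}(z)\ge M-c_n\gamma_n/5-e.$$
By (12), a word in $[s,k]$ with $k\ne i$ contributes at most $M-c_n\gamma_n+e$. By (11), any remaining word in $\mathcal B_u$ contributes at most
$$M-c_n+2\varepsilon_n+e\le M-c_n\gamma_n+e.$$
Hence $F_{[s,i]}(z)>F_{\mathcal B_u\setminus[s,i]}(z)$. Since $\mathcal B_u$ wins at $z$, so does $[s,i]$. Thus $z\in G_N$.

*Conclusion.* Let $z\in\bigcap_NG_N$. Two sets which win at the same point must intersect. So the sets $[s,i]$ witnessing membership in the $G_N$ are nested and determine one infinite word $\beta$. The oscillation condition shows that $z$ is constant on $K_\beta$. Moreover, for arbitrarily large $n$,
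$$F(z)\le20\sigma(D_{(m_0,\dots,m_n)},z)+\sigma_{t_{i_n}}(z)+\sum_{k\le n}\varepsilon_kq_{i_k}(z)+\sum_{k>n}\varepsilon_k.$$
In the limit we get $F(z)=\sigma(L_\beta,z)$. This maximum is attained throughout a translate of $K_\beta$, so $F$ has two distinct subgradients at $z$.

By homogeneity, the points of differentiability of $F$ form a set of first category in $X$. This contradicts (a). ∎

COROLLARY 1. *Every closed subspace of an almost weak Asplund space is almost weak Asplund. In particular, this holds for every closed subspace of a weak Asplund space.*

**Proof.** Let $Y$ be the subspace and $\Phi$ a minimal usco from a non-empty complete metric space into $B_{Y^*}$. Take a minimal usco $\Psi$ contained in $z\mapsto\{p\in B^*:p|_Y\in\Phi(z)\}$. Minimality of $\Phi$ gives $\Psi(z)|_Y=\Phi(z)$ for all $z$. By Theorem 1, $\Psi$ is single-valued somewhere, hence so is $\Phi$. Now apply Theorem 1 to $Y$. ∎

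The preprint [13] announces a subspace theorem for dense differentiability. Corollary 1 concerns category, and does not rely on that work.

## 3. Pseudoconvex sets.

Let $\mathcal G$ be the set of convex 1-Lipschitz functions on $X$, with the complete metric
$$d(g,g')=\sup_x\frac{|g(x)-g'(x)|}{1+\|x\|}.$$
The following result replaces the smooth ball of [2]. The first paragraph of its proof is the familiar category argument of [5]. Here the perturbation itself need not be differentiable.

PROPOSITION 4. *Suppose $B^*$ is weakly Stegall. Let $f:X\to(-\infty,\infty]$ be lower semicontinuous and bounded below, with non-empty bounded domain. For a dense set of $g\in\mathcal G$, the function $f+g$ attains its minimum at a point $x$ for which some $p\in\partial g(x)$ satisfies $-p\in\partial^-f(x)$.*

**Proof.** The function $V(g)=\inf(f+g)$ is continuous on $\mathcal G$. Let $\mathcal O_n$ be the open set of those $g$ for which some set $\{f+g<V(g)+\eta\}$, with $\eta>0$, has diameter less than $1/n$. This set is dense. Indeed, if $x_1$ minimizes $f+(1-\varepsilon)g$ to within $\eta$, then
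$$(1-\varepsilon)g+\varepsilon\|\cdot-x_1\|$$
belongs to $\mathcal O_n$ when $4\eta/\varepsilon<1/n$, and is close to $g$ when $\varepsilon$ is small. For $g$ in the dense $G_\delta$ set $\mathcal G_0=\bigcap\mathcal O_n$, all minimizing sequences of $f+g$ converge to its unique minimizer $x(g)$. The map $g\mapsto x(g)$ is continuous on $\mathcal G_0$.

Let $\mathcal N\subset\mathcal G$ be non-empty and open. On the completely metrizable space $Z=\mathcal N\cap\mathcal G_0$, the map $g\mapsto\partial g(x(g))\subset B^*$ has closed graph. Take a minimal usco $\Psi$ contained in it, and a point $g$ with $\Psi(g)=\{p\}$. Put $x=x(g)$.

Fix $h\in X$ and numbers $c'>c>p(h)$. There is an open neighbourhood $\mathcal W\subset\mathcal N$ of $g$ such that $q(h)<c$ for all $q\in\Psi(\mathcal W\cap Z)$. For sufficiently small $\tau>0$, the function
$$\tilde g(y)=\min_{0\le s\le\tau}\{g(y-sh)+sc'\}$$
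belongs to $\mathcal W$. Choose $g_k\in\mathcal W\cap Z$ converging to $\tilde g$. Put $x_k=x(g_k)$, and let $s_k$ attain the minimum defining $\tilde g(x_k)$.

A subgradient in $\Psi(g_k)$ gives the first of the following inequalities, and the definition of $\tilde g$ gives the second:
$$g_k(x_k-s_kh)\ge g_k(x_k)-s_kc,\qquad\tilde g(x_k-s_kh)\le\tilde g(x_k)-s_kc'.$$
Since $g_k\to\tilde g$ uniformly on bounded sets, $s_k\to0$. Thus $\tilde g(x_k)-g(x_k)\to0$, and
$$V(\tilde g)=\lim V(g_k)=\lim(f+g)(x_k)\ge V(g).$$
For $0<s\le\tau$ and $h'\in X$ it follows that
$$f(x+sh')+g(x+sh'-sh)+sc'\ge f(x)+g(x).$$
Hence $(f(x+sh')-f(x))/s\ge-c'-\|h'-h\|$. As $h$ and $c'>p(h)$ were arbitrary, $-p\in\partial^-f(x)$. ∎

THEOREM 2. *Suppose that every continuous convex function on the Banach space $X$ is differentiable on a set of second category. This holds, in particular, if $X$ is a closed subspace of a weak Asplund space. Let $A\subset X$ be non-empty and closed.*

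(i) *We have*
$$\operatorname{star}A=\bigcap_{a\in A}(a+P(A,a)).$$
*Consequently, $A$ is pseudoconvex if and only if it is convex.*

(ii) *If $\bar a\in A$ and $\operatorname{dist}(v,P(A,a))\to0$ as $a\to\bar a$ in $A$, then $v$ is a Clarke tangent at $\bar a$. That is, $\operatorname{dist}(a+tv,A)/t\to0$ as $a\to\bar a$ in $A$ and $t\downarrow0$. In both limits $a=\bar a$ is allowed.*

(iii) *For every proper lower semicontinuous function $f$ on $X$, the points at which $\partial^-f$ is non-empty are dense in the domain of $f$.*

**Proof.** By Theorem 1, Proposition 4 applies.

(i) The star is plainly contained in the intersection. Suppose that $y\notin\operatorname{star}A$, and translate so that $y=0$. Since $A$ is closed, there are $a_0\in A$ and $s_0\in(0,1)$ with $d=\operatorname{dist}(s_0a_0,A)>0$. Note that $d<\|a_0\|$. Put $\varepsilon=d/4$, $\theta=1-d/(2\|a_0\|)$ and
$$g_0(x)=\min_{s_0\le s\le1}\{\|x-sa_0\|+\varepsilon s\}.$$
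Then $g_0\in\mathcal G$ and $g_0(a_0)\le\varepsilon$.

Suppose that $a\in A$ and $g_0(a)\le2\varepsilon$, the minimum being attained at $s$. Then $\|a-sa_0\|\le d/2$, so $\|a\|<2\|a_0\|$ and $(s-s_0)\|a_0\|\ge d/2$. It follows that $\theta s\ge s_0$, and therefore
$$g_0(\theta a)\le\theta g_0(a)\le g_0(a)-(1-\theta)\varepsilon s_0.$$

Apply Proposition 4 to the indicator function of $A\cap2\|a_0\|B$, taking $g$ sufficiently close to $g_0$. The minimizer $a$ satisfies $g_0(a)\le2\varepsilon$ and $g(\theta a)<g(a)$. So the resulting subgradient $p\in\partial g(a)$ has $p(a)>0$. Since $a$ is interior to the ball, $p\ge0$ on $P(A,a)$. Hence $y-a=-a\notin P(A,a)$, which proves the formula.

If $A$ is pseudoconvex, the formula gives $A\subset\operatorname{star}A$, so $A$ is convex. The converse is immediate.

(ii) Suppose $v$ is not a Clarke tangent. For some $\varepsilon>0$ there are $a_0\in A$ arbitrarily close to $\bar a$, and $t>0$ arbitrarily small, with $\operatorname{dist}(a_0+tv,A)\ge3\varepsilon t$. Put $\tau=\varepsilon t/\|v\|$ and
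$$g_0(x)=\min_{0\le s\le t}\{\|x-a_0-sv\|-\varepsilon s\}.$$
Then $g_0(a_0)\le0$. If $a\in A$ and $g_0(a)\le\varepsilon t$, a minimizing $s$ satisfies $\|a-a_0-sv\|\le2\varepsilon t$, so $s+\tau\le t$. Thus
$$\|a-a_0\|\le t(\|v\|+2\varepsilon),\qquad g_0(a+\tau v)\le g_0(a)-\varepsilon\tau.$$
Apply Proposition 4 as in (i), using a sufficiently large ball. We obtain such a point $a$, and $p\in B^*$ with $p\ge0$ on $P(A,a)$ and $p(v)\le-\varepsilon/2$. Hence $\operatorname{dist}(v,P(A,a))\ge\varepsilon/2$ at points arbitrarily close to $\bar a$.

(iii) Let $f(x_0)<\infty$, and take $r>0$ so small that $f>f(x_0)-1$ on $x_0+rB$. Apply Proposition 4 to the function equal to $rf/2$ on this ball and to $\infty$ elsewhere, with $g$ close to $\|\cdot-x_0\|$. The minimizer $x$ satisfies $\|x-x_0\|<r$, so $\partial^-f(x)\ne\emptyset$. ∎

REMARK. Some differentiability assumption is necessary. Suppose that an equivalent norm is nowhere differentiable, and let $A=\{x:\|x\|\ge1\}$. At every boundary point, $T(A,a)$ contains two different closed half-spaces bounded by hyperplanes through the origin. So $P(A,a)=X$ for all $a\in A$, although $A$ is not convex.

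The next example shows that boundedness and weak closedness together cannot replace that assumption.

EXAMPLE. *Let $\Gamma$ be uncountable, and let $X$ be the $c_0$-sum of countably many copies of $\ell_1(\Gamma)\oplus_1\ell_1(\Gamma)$. There is a non-empty bounded weakly closed set $A\subset X$ with $P(A,z)=X$ for all $z\in A$. Hence $X$ contains a bounded, weakly closed, disconnected pseudoconvex set.*

**Proof.** Write $z=(z_k)_{k\ge1}$ with $z_k=(x_k,y_k)$, and put
$$\phi_k(z)=\sum_{\gamma}\min\{|x_k(\gamma)|,4^ky_k(\gamma)\}=4^k\sum_\gamma y_k(\gamma)-\sum_\gamma\bigl(4^ky_k(\gamma)-|x_k(\gamma)|\bigr)^+.$$
Each $\phi_k$ is Lipschitz, and the second expression shows that it is weakly upper semicontinuous. Thus
$$\psi(z)=\|z\|+\sum_{k\ge1}2^{-k}(1-\phi_k(z))^+\in[0,\infty]$$
is weakly lower semicontinuous, with $\psi(0)=1$. The set $A=\{\psi\le2\}$ is non-empty, bounded and weakly closed.

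Let $z\in A$, and let $v$ have only finitely many non-zero coordinates $v_k$. For some $L>0$ we have $\psi(z+tv)\le\psi(z)+Lt$ for all $t>0$. If $z=0$, this already gives $v\in T(A,z)$.

Otherwise take $k$ so large that $v_k=0$ and $\|z_k\|<\min\{1,\|z\|\}$. In particular $\phi_k(z)<1$. Choose $\gamma$ outside the countable supports of $x_k$ and $y_k$. Let $h^\pm$ have $k$-th coordinate $(\pm2^ke_\gamma,2^{-k}e_\gamma)$ and all other coordinates zero.

For small $t>0$, adding $tLh^\pm$ to $z+tv$ leaves the norm unchanged and increases $\phi_k$ by $2^kLt$. It therefore decreases $\psi$ by $Lt$, so $v+Lh^\pm\in T(A,z)$. The midpoint of these two tangents is at distance $2^{-k}L$ from $v$. Letting $k\to\infty$ gives $v\in P(A,z)$. Such vectors $v$ are dense, so $P(A,z)=X$.

For the last assertion take $A\cup(A+z_0)$ with $\|z_0\|=5$. ∎

Two questions are left open by these results.

(i) If every closed pseudoconvex subset of $X$ is convex, must $X$ be almost weak Asplund?

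(ii) Which Banach spaces contain a non-empty bounded closed set $A$ with $P(A,a)=X$ at all its points?
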